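# Sharp and parameter-robust error bounds for adaptive quadratures of smooth neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magueresse and Badia integrate a smooth neural network (NN) by replacing its activation with a continuous piecewise linear (CPWL) function with $n$ pieces and placing Gauss rules on the resulting linear regions. For weak formulations they bound the error by $C(\vartheta)n^{-1}$, where $\vartheta$ denotes the parameters, and they leave strong formulations open. We show that, with explicitly graded knots and local rules of degree $k$, their quadrature has error $O((\sqrt A/n)^{k+1})$ relative to an a priori bound on the integrand, for derivatives of any order. Here $A$ is the product of the norms of the hidden-to-hidden weight matrices. The constant does not depend on the parameters, the widths or the dimension. A matching lower bound holds for every CPWL approximation. For the usual analytic activations, geometric knots give exponential convergence. Finally, for the regularised ReLU and any fixed architecture, we construct an iterated Gauss rule with $N$ points and error $O(\exp(-cN^{1/(2d)}))$, with constants independent of all weights and biases.

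## 1. Introduction

Physics-informed NNs [2] and the Deep Ritz method [3] approximate partial differential equations by minimising integrals of a network and its derivatives. Inaccurate integration can ruin the computed solution [4]. The difficulty is that the integrand develops thin layers whose position and width change during training.

### Comparison between fixed and adaptive meshes

On a uniform mesh of size $h$, the classical bound for a rule of degree $k$ carries the factor $(A\|W_1\|h)^{k+1}$, where $W_1$ is the first weight matrix. It is only informative once the thinnest possible layer is resolved everywhere.

Magueresse and Badia [1] instead read a mesh off the network. They approximate the activation at the rate $n^{-2}$ by a CPWL function with $n$ pieces, and integrate the smooth network on the linear regions of its CPWL counterpart. Their bound on the integration error is of order $n^{-1}$, whatever the degree of the local rules [1, Props. 1 and 2, Sect. 5.8]. It covers first-order derivatives only. For second-order derivatives they suggest that a quadratic spline would be needed.

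### Numerical integration of NNs

Badia and Nori [5] refine boxes anisotropically using cellwise error estimates. Gründler, Maibaum and Petersen [6] prove the convergence of certified interval enclosures of Sobolev norms. Baharlouei et al. [7] integrate shallow ReLU networks exactly. Feischl, Gräßle and Zehetgruber prove hardness results for networks of growing size [8], and combine model counting with a second-order estimate controlled by the weights [9]. We know of no improvement of the bound of [1], and of no explicit high-order rule for deep smooth networks with constants uniform in the weights.

Several of our tools come from elsewhere. Algebraic grading goes back to Rice [10], and geometric grading with variable order was analysed for quadrature by Schwab [11]. Saye [12] guides iterated quadratures with resultants. Kaye et al. [13] describe the polylogarithmic cost of iterated adaptive integration for Brillouin zone integrals. Binyamini and Novikov [14] obtain uniform analytic parametrisations of semialgebraic families from the hyperbolicity of $\mathbb C\setminus\{0,1\}$. Sect. 5 borrows that principle, but its rule needs no parametrisation.

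### Motivations and contributions

The analysis of [1] compares the integrand with that of the CPWL network, which limits the order to one. We use the CPWL network only to locate the pre-activations, and approximate the smooth integrand itself on each cell.

Our main result, Prop. 1, replaces $C(\vartheta)n^{-1}$ by
$$C\,M\,(\sqrt A/n)^{k+1}$$
for weak and strong formulations alike. The factor $M$ is the a priori size of the integrand, and the first layer, the last layer and the biases enter only through it. Prop. 2 shows that neither the order nor the square root can be improved. Prop. 3 gives exponential convergence, and Prop. 4 expresses both rates in the number of points. For the regularised ReLU of [1], Prop. 5 removes the dependence on $A$ by means of a different rule.

### Outline

Sect. 2 fixes the notation and Sect. 3 introduces the graded approximations. Sect. 4 analyses the quadrature of [1], and Sect. 5 presents the iterated rule. We conclude in Sect. 6. Proofs are collected in Apdx. A, and the iterated rule is specified in Apdx. B.

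## 2. Preliminaries

### 2.1. Neural networks

A network on $\mathbb R^d$ with activation $\rho$ and $L\ge2$ affine maps is defined by
$$z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\rho(z_\ell)+b_{\ell+1},\qquad u=z_L\in\mathbb R.$$
Layers $1,\dots,L-1$ are hidden. Vectors carry the maximum norm, and $\|W\|$ is the largest absolute row sum. We set
$$A_\ell=\prod_{i=\ell+1}^{L-1}\max(1,\|W_i\|),\qquad A=A_1.$$
In particular, $A=1$ for every network with one hidden layer.

### 2.2. Integrands of the loss function

Let $\Omega\subset\mathbb R^d$ be a convex polytope; other polytopes are first split into convex ones. We consider terms
$$\int_\Omega f\,\Phi,\qquad \Phi=\partial^{\beta_1}u\cdots\partial^{\beta_\nu}u,\qquad|\beta_i|\le s,$$
where $f$ is a bounded measurable coefficient or forcing term. The weak and strong Poisson losses have $\nu\le2$, with $s=1$ and $s=2$ respectively. We write $\nu_0$ for the number of indices with $\beta_i=0$, and $\|\cdot\|_\infty$ for the pointwise supremum. The *size* of $\Phi$ is $M=\prod_iM_{\beta_i}$, where
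$$M_0=\sup_\Omega|u|+\|W_L\|,\qquad M_\beta=\|W_L\|\,(A\|W_1\|)^{|\beta|}\quad(\beta\ne0).$$
For the activations below, the chain rule gives $|\Phi|\le CM$. Polynomials of total degree at most $k$ form the space $\mathbb P_k$.

## 3. Graded approximation of an activation function by a CPWL function

### 3.1. Assumptions on the activation function

Write $\langle t\rangle=1+|t|$. For $\alpha>0$ and $r\ge2$, let $\mathcal A^\alpha_r$ consist of the $r$ times differentiable functions such that
$$|\rho^{(j)}(t)|\le C\langle t\rangle^{-j-\alpha},\qquad t\in\mathbb R,\quad 2\le j\le r.$$
The class $\mathcal A^\alpha$ of [1] is contained in $\mathcal A^\alpha_2$. Integrating $\rho''$ twice from infinity shows that $\rho'$ is bounded and that $\rho$ has affine asymptotes $\rho_\pm$, with
$$|(\rho-\rho_\pm)^{(j)}(t)|\le C\langle t\rangle^{-j-\alpha},\qquad\pm t\ge0,\quad0\le j\le r.\tag{1}$$

We write $\rho\in\mathcal A^\alpha_\omega$ if $|\rho^{(j)}(t)|\le C_\rho^{\,j}j!\langle t\rangle^{-j-\alpha}$ for all $j\ge2$. By Cauchy's estimates, this holds when $\rho''$ is holomorphic and $O(\langle t\rangle^{-2-\alpha})$ on a set $|\operatorname{Im}t|<c\langle\operatorname{Re}t\rangle$. Examples are $\tanh$, softplus, GELU, SiLU and
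$$\operatorname{ReLU}_\varepsilon(t)=\tfrac12\big(t+\sqrt{t^2+4\varepsilon^2}\big).$$

A $\operatorname{ReLU}_\varepsilon$ network is also a $\operatorname{ReLU}_1$ network: divide $W_1$ and the hidden biases by $\varepsilon$, and multiply $W_L$ by $\varepsilon$. This leaves $A$ unchanged, and it does not increase $M$ when $s\le1$ and $\varepsilon\le1$. Our bounds for weak formulations are therefore uniform as $\varepsilon\to0$.

### 3.2. Approximation space

Fix $k\ge0$ and set
$$q=\max(2,k+1),\qquad\kappa=\alpha/q,\qquad\psi(t)=\operatorname{sign}(t)\,(1-\langle t\rangle^{-\kappa}).$$
The map $\psi$ is an increasing bijection from $\mathbb R$ onto $]-1,1[$. A CPWL function comes with a finite set of *knots* containing its breakpoints. The knots cut $\mathbb R$ into closed *pieces*.

**Definition 1** (Resolution). A CPWL function $\sigma$ has *resolution* $h>0$ if $\|\rho-\sigma\|_\infty\le h^2$ and $\psi(J)$ has length at most $h$ for every piece $J$.

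### 3.3. Convergence rate

Let $t_i=\psi^{-1}(i/n)$ for $|i|<n$. Let $\pi_n$ interpolate $\rho$ at these knots and have the slopes of $\rho_\pm$ on the two unbounded pieces.

**Lemma 1** (Graded approximation). *Let $\rho\in\mathcal A_2^\alpha$. Then $\pi_n$ has $2n$ pieces and resolution $C/n$, and its knots are at least $1/(\kappa n)$ apart.*

*Suppose in addition that a finite set $Z$ cuts $\mathbb R$ into intervals on which $\rho$ is convex or concave. Then the polygon of tangents to $\rho$ at the $t_i$, at $Z$ and at $\pm\infty$ also has resolution $C/n$.*

*Proof.* See A.1. ∎

The tangent polygons of [1] can thus be kept, with the points $t_i$ in place of the least-squares points used there. Alternatively, any CPWL function within $O(n^{-2})$ of $\rho$ acquires resolution $C/n$ when the $t_i$ are added to its knots.

## 4. Adaptive meshes and quadratures

### 4.1. The adaptive quadrature

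Let $\tilde z_\ell$ and $\tilde u$ be obtained by replacing $\rho$ with a CPWL function $\sigma_\ell$ in hidden layer $\ell$. In [1] all the $\sigma_\ell$ are equal. The mesh of [1] groups the points of $\Omega$ according to the pieces containing the hidden pre-activations $\tilde z_{\ell,i}$. Its cells $K$ are convex polytopes. On each of them, every $\tilde z_{\ell,i}$ is affine and stays in one piece.

An *adaptive quadrature $\mathcal Q$ of degree $k$* applies on each cell $K$ a rule with nodes in $K$ and positive weights that is exact on $\mathbb P_k$. In the upper bounds, the cells may be cut further into convex parts. We measure the approximation of the data by
$$E_m(f)=\max_K\ \inf_{p\in\mathbb P_m}\ \sup_K|f-p|.$$
This term vanishes for cellwise polynomial data, and it is neglected in [1].

### 4.2. Analysis of the integration error

**Proposition 1** (Order of the adaptive quadrature). *Let $k,m,s\ge0$ and $\rho\in\mathcal A^\alpha_r$ with $r=\max(2,k+s+1)$. Let $\sigma_\ell$ have resolution $h_\ell$, and set $\theta=\max_\ell A_\ell h_\ell^2$. Every adaptive quadrature of degree $k+m+\nu_0$ satisfies*
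$$\Big|\int_\Omega f\Phi-\mathcal Q(f\Phi)\Big|\le C\,|\Omega|\,M\,\Big(\theta^{(k+1)/2}\|f\|_\infty+E_m(f)\Big).\tag{2}$$
*If $\Phi=u$ and $k\ge1$, degree $k+m$ suffices. The constant depends only on $\rho,\alpha,L,k,s,\nu$. When $\sigma_\ell=\pi_n$ in every layer,*
$$\theta^{(k+1)/2}\le C\,(\sqrt A/n)^{k+1}.$$

*Proof.* See A.2. ∎

The proof uses only the convexity of the cells. It needs no shape regularity, and it applies unchanged to a facet of $\Omega$, which covers the boundary terms.

The case $k=0$, $s=1$ gives the rate $n^{-1}$ on the whole class of activations of [1]. For the examples of Sect. 3.1, rules of degree $k$ integrate both $|\nabla u|^2$ and $|\Delta u|^2$ with error $O(n^{-k-1})$. In particular, the strong formulation requires no spline.

### 4.3. Optimality

We now consider the mesh without further cuts. Let $\mathcal Q_\Omega$ be the fixed rule that is used when $\Omega$ is the only cell.

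**Proposition 2** (Lower bound). *Let $\rho\in\mathcal A^\alpha_2$ be infinitely differentiable and not affine. Let $k$ be odd, and let $\mathcal Q_\Omega$ be exact on $\mathbb P_k$ but not on $\mathbb P_{k+1}$, as is a tensor Gauss rule on a cube. There is $c>0$ such that the following holds for all $\bar A\ge1$ and $n\ge1$, every CPWL function $\sigma_1$ with at most $n$ pieces, and every CPWL function $\sigma_2$.*

1. *Some network with two hidden layers, three hidden neurons and $A\le\bar A$ satisfies*
$$\Big|\int_\Omega u-\mathcal Q(u)\Big|\ge c\,M\min\big(1,(\sqrt{\bar A}/n)^{k+1}\big)>0.$$
2. *For each of the integrands $|\nabla u|^2$ and $|\Delta u|^2$, some network with one hidden neuron has error at least $cMn^{-k-1}>0$.*

*Proof.* See A.3. ∎

### 4.4. Exponential convergence

For $0<h\le1$, let $\sigma^{h,n}$ interpolate $\rho$ at the knots $\pm((1+h)^i-1)$, $0\le i\le n$, and have the slopes of $\rho_\pm$ beyond them.

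**Proposition 3** (Geometric knots). *Let $\rho\in\mathcal A^\alpha_\omega$. There are $\eta,c,C>0$, depending only on $\rho,\alpha,L,s,\nu$, with the following property. Use $\sigma^{h,n}$ with $h=\eta/\sqrt A$ in every layer. Then, for all $n\ge1$ and $k,m\ge0$, every adaptive quadrature of degree $k+m+\nu_0$ satisfies*
$$\Big|\int_\Omega f\Phi-\mathcal Q(f\Phi)\Big|\le C\,|\Omega|\,M\Big(\big(2^{-k}+Ae^{-cn/\sqrt A}\big)\|f\|_\infty+E_m(f)\Big).$$

*Proof.* See A.4. ∎

The values of $n$ and $k$ needed for a given absolute accuracy thus grow only logarithmically with $\|W_1\|$, $\|W_L\|$, the biases and $1/\varepsilon$.

### 4.5. Number of integration points

We assume here that $\rho$ is definable in an o-minimal structure. This holds for all our examples [16].

**Proposition 4** (Size of the mesh). *Fix $\Omega$ and the architecture, and consider one of the following choices.*

1. *$n\ge\sqrt A$ and $\sigma_\ell=\pi_{n_\ell}$ with $n_\ell=\lceil n\sqrt{A_\ell/A}\rceil$, so that $\theta\le CA/n^2$.*
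2. *The functions of Prop. 3.*

*The mesh has at most $Cn^d$ cells, even after it is cut by a Cartesian grid of step $1/n$. Each cell has a positive rule of degree $k$ with at most $C(k+1)^d$ nodes. In the first case $C$ is independent of the parameters. In the second it depends on them only through $A$.*

*Proof.* See A.5. ∎

For $f\in C^{k+1}$, the first choice with $m=k$ turns a budget of $N$ points into the error
$$C\,M\,\big(\sqrt A\,N^{-1/d}\big)^{k+1}.$$
This matches Prop. 2 in the worst case, since $n$ pieces and $d$ first-layer neurons can produce $n^d$ cells. For $f$ analytic near $\Omega$, the second choice with $k=m=n$ gives $CM\exp(-cN^{1/(2d)})$, with constants depending on $A$.

## 5. A quadrature that is uniform in all the parameters

By Prop. 2, no fixed CPWL activation is accurate for all deep networks. For $\operatorname{ReLU}_\varepsilon$, the factor $A$ can be removed by integrating one variable at a time. We rescale so that $\Omega\subset[0,1]^d$.

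### 5.1. Iterated Gauss rules

Let $P_d=P$ be a nonzero real polynomial in $d$ variables. For $j=d,\dots,1$, define
$$S_j=\text{squarefree part of }x_j(x_j-1)P_j,\qquad P_{j-1}=\operatorname{Res}_{x_j}(S_j,\partial_jS_j).\tag{3}$$
By Gauss's lemma, $S_j$ is separable over $\mathbb R(x_1,\dots,x_{j-1})$, so $P_{j-1}\ne0$. Up to sign, the resultant is the leading coefficient times the discriminant. Hence $S_j(x',\cdot)$ has full degree and simple roots whenever $P_{j-1}(x')\ne0$. All these degrees are bounded in terms of $d$ and $\deg P$.

The rule $\mathcal Q^P_{n,p}$ bisects each variable $n$ times towards the roots of $S_j$ and uses $p$ Gauss points per interval; see Apdx. B. Set
$$U_j=\{x\in(\mathbb C\setminus\{0,1\})^j:P_j(x)\ne0\}.$$
A *real disc* in $U_j$ is a holomorphic map $\gamma$ from the unit disc to $U_j$ with $\gamma(\bar\lambda)=\overline{\gamma(\lambda)}$ and $\gamma(0)\in\,]0,1[^j$. By continuity, it maps $]-1,1[$ into $]0,1[^j$.

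**Lemma 2** (Error of the iterated rule). *Let $F$ be a bounded Borel function on $[0,1]^d$. Suppose that, for every real disc $\gamma$ in $U_d$, the function $F\circ\gamma$ extends from $]-\frac13,\frac13[$ to a holomorphic function on $|\lambda|<\frac13$ bounded by $H$. Then*
$$\Big|\int_{[0,1]^d}F-\mathcal Q^P_{n,p}(F)\Big|\le C\big(36^{-p}H+2^{-n}\|F\|_\infty\big).$$
*The rule has at most $C(np)^d$ nodes and positive weights of sum at most one. The constant depends only on $d$ and $\deg P$.*

*Proof.* See A.6. ∎

### 5.2. Application to neural networks

**Proposition 5** (Uniform exponential convergence). *Fix $\Omega$, $s$, $\nu$ and an architecture of any depth. Let $u$ be a $\operatorname{ReLU}_\varepsilon$ network with arbitrary real parameters, and let $B>0$ bound $|\partial^\beta u|$ on $\Omega$ for all $|\beta|\le s$. Let $\mathcal Q$ be the restriction of $\mathcal Q^P_{n,p}$ to the nodes in $\Omega$, where $P$ is the explicit polynomial of A.7 and $p=C_0n$. Then $\mathcal Q$ has at most $Cn^{2d}$ nodes, and*
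$$\Big|\int_\Omega f\Phi-\mathcal Q(f\Phi)\Big|\le C\,B^\nu\Big(2^{-n}\|f\|_\infty+\inf_{g\in\mathbb P_n}\sup_\Omega|f-g|\Big).$$
*The constants $C_0$ and $C$ do not depend on $n$, $B$, $\varepsilon$, the weights or the biases.*

*Proof.* See A.7. ∎

For a bilinear form with analytic coefficients, a budget of $N$ points therefore gives the error $C\exp(-cN^{1/(2d)})\|u\|^2_{W^{s,\infty}(\Omega)}$ over the whole parameter space.

## 6. Conclusion

With graded knots, the quadrature of Magueresse and Badia attains the full order of its local rules, for weak and strong formulations. Its worst-case accuracy is governed by the ratio $\sqrt A/n$. Geometric knots make the convergence exponential, and for the regularised ReLU an iterated rule is exponentially accurate uniformly in all parameters.

The dependence on $A$ is proved sharp for $\int u$, whereas for the two energies we prove sharpness in $n$ only. The constants of Prop. 5 grow very quickly with the number of neurons, and its proof does not cover $\tanh$. We have not tested the rules numerically.

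## Appendix A. Proofs

### A.1. Proof of Lemma 1

We have $\psi'(t)=\kappa\langle t\rangle^{-1-\kappa}\le\kappa$, which gives the spacing of the knots. Moreover $\langle t_i\rangle=(n/(n-|i|))^{1/\kappa}$, so $\langle t\rangle$ varies by a factor of at most $2^{1/\kappa}$ on a bounded piece $J$. For any $t\in J$, it follows that $|J|\le Cn^{-1}\langle t\rangle^{1+\kappa}$ and
$$|J|^2\sup_J|\rho''|\le Cn^{-2}\langle t\rangle^{2\kappa-\alpha}\le Cn^{-2}.$$
This bounds the error on $J$ of the chord and of any tangent at a point of $J$. On the unbounded pieces, (1) gives $|\rho-\rho_\pm|\le Cn^{-q}\le Cn^{-2}$. The claims on $\pi_n$ follow.

The tangent polygon has one knot between consecutive tangent points, placed arbitrarily if the two tangents coincide. Hence $|\psi(J)|\le2/n$ for each of its pieces. For large $n$, the set $Z$ lies between the extreme $t_i$. Beyond these points, convexity or concavity places the polygon between $\rho$ and $\rho_\pm$. Its error is therefore $O(n^{-2})$. The finitely many remaining values of $n$ are absorbed in $C$. ∎

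### A.2. Proof of Proposition 1

*(i) Structure of the integrand.* Consider the bounded functions $\rho^{(a)}(z_{\ell,i})$, where $1\le a\le s$ and $\ell$ is hidden. For $1\le|\beta|\le s$ and hidden $\ell$, each entry of $\partial^\beta z_\ell$ is a linear combination of products of at most $(\ell-1)|\beta|$ such functions. The coefficients are constants whose absolute values sum to at most $C(\|W_1\|A/A_\ell)^{|\beta|}$. This is clear for $\ell=1$ and passes to the next layer by Faà di Bruno's formula.

Hence $\partial^\beta u$ has the same form, with coefficient sum at most $CM_\beta$. In particular $|\Phi|\le CM$, which proves (2) when $\theta$ exceeds any fixed $\theta_0>0$. We assume from now on that $\theta\le\theta_0<1$, with $\theta_0$ small.

*(ii) Distance between the two networks.* For hidden $\ell$, set $\theta_\ell=\theta/A_\ell$. Then $h_\ell^2\le\theta_\ell\le\theta=\theta_{L-1}$, and
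$$\|W_{\ell+1}\|\,\theta_\ell^{j/2}\le\theta_{\ell+1}^{j/2}\qquad(j\ge2,\ \ell\le L-2).\tag{4}$$
We have $z_1=\tilde z_1$ and $|z_{\ell+1}-\tilde z_{\ell+1}|\le\|W_{\ell+1}\|(C|z_\ell-\tilde z_\ell|+h_\ell^2)$. By induction,
$$|z_\ell-\tilde z_\ell|\le C\theta_\ell,\qquad|u-\tilde u|\le C\|W_L\|\theta.\tag{5}$$

*(iii) Far neurons.* Fix a cell $K$. Each hidden neuron has a piece $J$ containing its values $\tilde z(K)$. Let $m_J=\min_J\langle t\rangle$. Call a neuron of layer $\ell$ *far* if $m_J^{-\kappa}\le2h_\ell$, and *near* otherwise.

For a near neuron and $t\in J$, we have
$$\langle t\rangle^{-\kappa}=1-|\psi(t)|\ge m_J^{-\kappa}-h_\ell\ge m_J^{-\kappa}/2.$$
Thus $J$ is bounded, and the formula for $\psi'$ gives
$$|J|\le Ch_\ell\,m_J^{1+\kappa}.\tag{6}$$

For a far neuron, $m_J\ge2$ if $\theta_0$ is small. Within distance $1/2$ of $J$, (1) gives
$$|(\rho-\rho_\pm)^{(a)}|\le Cm_J^{-\alpha}\le Ch_\ell^q\qquad(0\le a\le s),\tag{7}$$
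where the sign is that of $J$.

Define a third network $\hat z$, with activation $\hat\rho=\rho_\pm$ at far neurons and $\hat\rho=\rho$ at near neurons. Let $e_\ell=\hat z_\ell-\tilde z_\ell$. Each $\hat\rho$ is Lipschitz and lies within $Ch_\ell^2$ of $\sigma_\ell$ on $J$. The induction in (ii) therefore gives, on $K$,
$$|e_\ell|\le C\theta_\ell,\qquad|e_L|\le C\|W_L\|\theta.\tag{8}$$
For small $\theta_0$, both $z$ and $\hat z$ stay within $1/2$ of $J$, where $\langle t\rangle\ge m_J/2$. Another induction, using (4) and (7), gives $|z_\ell-\hat z_\ell|\le C\theta_\ell^{q/2}$. Since $\hat\rho^{(a)}$ is Lipschitz for $a\le s$, we obtain on $K$
$$|\rho^{(a)}(z_{\ell,i})-\hat\rho^{(a)}(\hat z_{\ell,i})|\le C\theta^{q/2},\qquad|u-\tilde u-e_L|\le C\|W_L\|\theta^{q/2}.\tag{9}$$

*(iv) Derivatives along segments.* Restrict all functions to $x_0+\tau(x_1-x_0)$, where $x_0,x_1\in K$ and $\tau\in[0,1]$. Write $D=d/d\tau$. We claim that, in every hidden layer,
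$$|De_\ell|\le C\theta_\ell,\qquad|D^je_\ell|\le C\theta_\ell^{j/2}\quad(2\le j\le q).\tag{10}$$
This holds for $\ell=1$ because $e_1=0$. Assume it for layer $\ell$. As $\tilde z_\ell$ is affine, $D^j\hat z_\ell=D^je_\ell$ for $j\ge2$.

At a near neuron, $|D\tilde z|\le|J|$, so (6) and (10) give
$$|D^j\hat z|\le Cm_J^{1+\kappa}\theta_\ell^{j/2}\qquad(1\le j\le q).$$
The derivative $D^j\rho^{(a)}(\hat z)$ is a sum of terms $\rho^{(a+i)}(\hat z)\,D^{j_1}\hat z\cdots D^{j_i}\hat z$ with positive $j_1+\dots+j_i=j$. If $2\le a+i\le r$, such a term is at most
$$Cm_J^{-a-i-\alpha}\,m_J^{i(1+\kappa)}\,\theta_\ell^{j/2}\le C\theta_\ell^{j/2},$$
because $i\kappa\le q\kappa=\alpha$. The only term with $a+i<2$ is $\rho'(\hat z)D^j\hat z$, which (10) controls when $j\ge2$. At a far neuron $\hat\rho$ is affine, so only this last term occurs. At every neuron, therefore,
$$|D^j\hat\rho^{(a)}(\hat z)|\le C\theta_\ell^{j/2}\quad\text{if }a=0,\ 2\le j\le q,\quad\text{or if }1\le a\le s,\ 0\le j\le k+1.\tag{11}$$

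For $j\ge2$ we have $D^je_{\ell+1}=W_{\ell+1}D^j\hat\rho(\hat z_\ell)$. Thus (4) and (11) give the second bound of (10) in layer $\ell+1$. The first follows from (8) and the inequality $\|De\|_\infty\le2\|e\|_\infty+\|D^2e\|_\infty$ on $[0,1]$. This proves (10) and (11) in all hidden layers. At the output, the same argument gives
$$|D^je_L|\le C\|W_L\|\theta^{j/2}\qquad(0\le j\le q).\tag{12}$$

*(v) Conclusion.* Say that $g$ is *slow of size $R$* if there is a $k+1$ times differentiable function $\hat g$ such that

- $|g-\hat g|\le R\theta^{(k+1)/2}$ on $K$;
- $|D^j\hat g|\le R\theta^{j/2}$ for $0\le j\le k+1$, along every segment in $K$.

Sizes add under sums. By Leibniz's rule they multiply, up to a constant, under products. A slow function is bounded by $2R$. It lies within $2R\theta^{(k+1)/2}$ of the Taylor polynomial of degree $k$ of $\hat g$ at a fixed point $x_0\in K$.

By (i), (9) and (11), $\partial^\beta u$ is slow of size $CM_\beta$ for $\beta\ne0$. By (9) and (12), $u-\tilde u$ is slow of size $C\|W_L\|$. The function $\tilde u$ is affine on $K$ and bounded by $CM_0$.

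Write each undifferentiated factor of $\Phi$ as $\tilde u+(u-\tilde u)$ and expand. This yields $p_\Phi\in\mathbb P_{k+\nu_0}$ with
$$|\Phi-p_\Phi|\le CM\theta^{(k+1)/2},\qquad|p_\Phi|\le CM\qquad\text{on }K.$$
If $\Phi=u$ and $k\ge1$, then $p_\Phi\in\mathbb P_k$. For any $p_f\in\mathbb P_m$, the local rule is exact on $p_fp_\Phi$. Its weights are positive and sum to $|K|$, so its error is at most $2|K|\sup_K|f\Phi-p_fp_\Phi|$. Minimising over $p_f$ and summing over the cells proves (2). The last assertion follows from Lemma 1. ∎

### A.3. Proof of Proposition 2

*(i) Two observations.* Write $k=2p-1$ and $\mathcal E=\int_\Omega-\,\mathcal Q_\Omega$. Powers of linear forms span the homogeneous polynomials. Hence some linear form $\xi$ has $|\xi|\le1$ on $\Omega$ and $\mathcal E(\xi^{2p})\ne0$. Suppose that $|\chi^{(2p)}(0)|\ge c$ and $|\chi^{(2p+1)}|\le C$ on $[-1,1]$. Taylor's formula gives
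$$|\mathcal E(\chi(\eta\xi))|\ge c'\eta^{2p}\qquad(0<\eta\le\eta_0),\tag{13}$$
where $c'$ and $\eta_0\le1$ depend on $\chi$ only through $c$ and $C$.

Next, any bounded interval $I$ contains a point $a$ such that $[a-h,a+h]$ lies in the interior of a piece of $\sigma_1$ for all $h\le|I|/(3n)$. We always choose $a$ and $h$ in this way.

*(ii) A network with a single cell.* Let
$$g_a(t)=\tfrac12\big(\rho(a+t)+\rho(a-t)\big)-\rho(a),\qquad\varphi_{a,\mu}(t)=\rho(b+\mu g_a(t)),\qquad u=\varphi_{a,\mu}(h\xi).$$
This network has hidden widths two and one, with $\|W_2\|=\mu$ and $\|W_3\|=1$. Since $\sigma_1$ is affine on $[a-h,a+h]$, the sum $\sigma_1(a+h\xi)+\sigma_1(a-h\xi)$ is constant on $\Omega$. So $\tilde z_2$ is constant, and the mesh is $\{\Omega\}$ whatever $\sigma_2$ is.

The function $\rho$ grows at most linearly and is not affine, so it is not a polynomial. Fix $a_0$ and $b$ with $\rho''(a_0)\ne0$ and $\rho^{(p)}(b)\ne0$. As $a\to a_0$ and $\mu\to\infty$,
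$$\chi_{a,\mu}(t):=\varphi_{a,\mu}(t/\sqrt\mu)\longrightarrow\rho\big(b+\tfrac12\rho''(a_0)t^2\big)$$
on $[-1,1]$, with all derivatives. The limit has a nonzero Taylor coefficient of order $2p$. Hence there are $\mu_0\ge1$ and an interval $I$ around $a_0$ such that (13) holds for $\chi_{a,\mu}$, uniformly in $a\in I$ and $\mu\ge\mu_0$.

If $\bar A\ge\mu_0$, take $\mu=\bar A$ and $h=\min(|I|/(3n),\eta_0/\sqrt{\bar A})$. Then $1\le M\le C$, and (13) with $\eta=h\sqrt{\bar A}$ proves the first claim.

If $\bar A<\mu_0$, note that $\varphi^{(2p)}_{a_0,\mu}(0)$ is a polynomial in $\mu$, which is nonzero by the above. Fix $\mu\in\,]0,1]$ where it does not vanish. After shrinking $I$, (13) applies to $\varphi_{a,\mu}$ uniformly in $a\in I$. Taking $h$ of order $1/n$ gives an error of at least $cn^{-2p}$, which suffices since $\bar A$ is bounded.

*(iii) The energies.* For $u=\rho(a+h\xi)$, the two integrands are $|h\nabla\xi|^{2s}\rho^{(s)}(a+h\xi)^2$ with $s=1,2$, where the norm is Euclidean. The prefactor is comparable to $M$. The function $(\rho^{(s)})^2$ is bounded and not constant, so it is not a polynomial. Its derivative of order $2p$ is thus bounded away from zero on some compact interval $I$. Apply (13) with $\eta=h$ of order $1/n$. ∎

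### A.4. Proof of Proposition 3

Set $\delta=(1+h)^{-\alpha n}\le e^{-\alpha nh/2}$. If $A\delta>\eta^2$, the claim follows from $|\Phi|\le CM$. Assume therefore that $\delta\le h^2$. Bounded pieces satisfy $|J|=hm_J$, so $\|\rho-\sigma^{h,n}\|_\infty\le C(h^2+\delta)\le Ch^2$.

We follow A.2 with $\theta=Ah^2=\eta^2$, calling a neuron far when its piece is unbounded. Estimates (5) and (8) are unchanged. The right-hand side of (7) becomes $C\delta$, so (9) holds with $A\delta$ in place of $\theta^{q/2}$.

In place of (10), we claim that along each segment $e_\ell$ extends holomorphically to $|\tau|<2$, with $|e_\ell|\le C\theta_\ell$. Here $C$ is independent of $\eta$, provided $\eta$ is small. The claim is trivial for $\ell=1$. Assume it in layer $\ell$.

For a near neuron, let $t_0=\tilde z(x_0)$. The Taylor series of $\rho$ at $t_0$ converges on the disc of radius $m_J/(2C_\rho)$. On that disc, $|\rho''|\le Cm_J^{-2}$ and $|\rho^{(a)}|\le C$ for $1\le a\le\max(1,s)$. Since $|\tilde z(\tau)-t_0|\le2hm_J$, both $\tilde z(\tau)$ and $\hat z(\tau)$ stay in the disc when $\eta$ is small. Therefore
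$$\rho(\hat z(\tau))=\rho(t_0)+\rho'(t_0)(\tilde z(\tau)-t_0)+O(h^2+\theta_\ell).$$
The affine function on the right and the affine function $\sigma^{h,n}(\tilde z(\tau))$ differ by $O(h^2)$ on $[0,1]$. Their affine extensions thus differ by $O(h^2)$ on $|\tau|<2$. For a far neuron, the same argument applies with $\rho_\pm$ in place of the tangent.

Hence $|e_{\ell+1}|\le C\|W_{\ell+1}\|\theta_\ell$, and (4) closes the induction. It also follows that $|e_L|\le C\|W_L\|$, and that $\hat\rho^{(a)}(\hat z)$ is holomorphic and bounded by $C$ on $|\tau|<2$ for $1\le a\le s$.

A function that is holomorphic and bounded by $R$ on $|\tau|<2$ differs at $\tau=1$ from its Taylor polynomial of degree $k$ by at most $2^{-k}R$. We apply this to the products in step (v) of A.2. This gives $p_\Phi\in\mathbb P_{k+\nu_0}$ with $|\Phi-p_\Phi|\le CM(2^{-k}+A\delta)$, where $C$ is independent of $k$. We conclude as in that step. ∎

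### A.5. Proof of Proposition 4

We use Basu's bound [15]: for a closed definable family of subsets of $\mathbb R^d$, any $n$ members generate at most $Cn^d$ nonempty Boolean atoms, where $C$ depends only on the family.

Apply it to the sets $\{z_{\ell,i}\le t\}$ and $\{x_i\le t\}$, parametrised by $t$ and the parameters of the network. Each $\sigma_\ell$ has $O(n)$ knots. Hence the grid box of $x\in\Omega$ and the pieces containing the smooth pre-activations $z_{\ell,i}(x)$ form at most $Cn^d$ combinations.

In the first case, $n_\ell\le2n\sqrt{A_\ell/A}$, so (5) gives $|z_\ell-\tilde z_\ell|\le Cn_\ell^{-2}$. Note that (5) does not require $\theta$ to be small. The knots are at least $1/(\kappa n_\ell)$ apart. In the second case, $|z_\ell-\tilde z_\ell|\le CA$ and the knots are at least $\eta/\sqrt A$ apart. In both cases, a bounded number of knots separates $\tilde z_{\ell,i}(x)$ from $z_{\ell,i}(x)$. Each combination thus accounts for a bounded number of cells.

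Finally, a cell is cut out of $\Omega$ by at most two inequalities per neuron and per coordinate. It therefore splits into a bounded number of simplices. On each simplex, the conical product Gauss rule of degree $k$ is positive and has $(\lfloor k/2\rfloor+1)^d$ nodes. ∎

### A.6. Proof of Lemma 2

*(i) Schottky's theorem.* Let $g$ be holomorphic on the unit disc and omit $0$ and $1$. Ahlfors' form of the theorem [17] states that
$$\log|g(\lambda)|\le\frac{1+|\lambda|}{1-|\lambda|}\big(7+\log^+|g(0)|\big).$$
For $|\lambda|\le1/3$, we deduce that
$$|g(\lambda)|\le e^{14}\quad\text{if }|g(0)|\le1,\qquad\qquad|g(\lambda)|\le e^7|g(0)|^{1/2}<1\quad\text{if }|g(0)|<e^{-14}.\tag{14}$$
For the second bound, apply the theorem to $1/g$ composed with the automorphism of the disc that exchanges $0$ and $\lambda$. This gives $\min(1,|g(\lambda)|)^2\le e^{14}|g(0)|$.

*(ii) Holomorphic motions.* A holomorphic motion of a subset $E$ of the Riemann sphere is a family of injections $T_\lambda$ of $E$ into the sphere, holomorphic in $\lambda$, with $T_0$ the identity. We use the theorem of Bers and Royden [18, Thm. 3]. A motion over $|\lambda|<1$ of a closed set $E$ with at least four points has a unique extension, over $|\lambda|<1/3$, to a motion of the sphere by quasiconformal homeomorphisms whose Beltrami coefficients are harmonic off $E$.

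Harmonicity is preserved by reflection. By uniqueness, if $E$ is symmetric and $T_{\bar\lambda}(\bar z)=\overline{T_\lambda(z)}$ on $E$, the extension satisfies the same identity. If $E$ consists only of the fixed points $0,1,\infty$, we extend by the identity.

*(iii) Analyticity of the partial integrals.* Set $G_d=F$ and $G_{j-1}(x')=\int_0^1G_j(x',y)\,dy$. Let $r_j=9^{j-d}/3$. We claim the following for $1\le j\le d$: for every real disc $\gamma$ in $U_j$, the function $G_j\circ\gamma$ extends from $]-r_j,r_j[$ to a holomorphic function on $|\lambda|<r_j$ bounded by $CH$.

For $j=d$ this is the hypothesis. Assume it for $j$, and let $\gamma$ be a real disc in $U_{j-1}$. The roots of $S_j(\gamma(\lambda),\cdot)$ are simple and constant in number. As the disc is simply connected, they define a symmetric holomorphic motion of the set $E$ of roots at $\lambda=0$, which fixes $0$ and $1$. Add $\infty$ as a fixed point and extend the motion by (ii). For real $\lambda$, the map $T_\lambda$ is then an increasing homeomorphism of $[0,1]$.

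Consider the maximal dyadic intervals $I=[a,b]\subset[0,1]$ such that $|I|<e^{-14}\operatorname{dist}(I,E)$. They have disjoint interiors and cover $[0,1]\setminus E$. By maximality, each lies within $C|I|$ of $E$. Hence there are at most $C$ of each length, and $\sum_I|I|^{1/2}\le C$.

For $\zeta\in E$, the function
$$g(\lambda)=\frac{T_\lambda(b)-T_\lambda(a)}{T_\lambda(\zeta)-T_\lambda(a)}$$
is holomorphic and omits $0$ and $1$ on $|\lambda|<1/3$, and $|g(0)|<e^{-14}$. By (14), $|g(\lambda)|<1$ for $|\lambda|\le1/9$. For such $\lambda$, the points
$$y_t(\lambda)=(1-t)T_\lambda(a)+tT_\lambda(b),\qquad0\le t\le1,$$
therefore avoid all the roots $T_\lambda(\zeta)$.

Now choose $\zeta\in\{0,1\}$ with $|\zeta-a|\ge1/2$. The first bound of (14), applied to $T_\lambda(a)$ or $1-T_\lambda(a)$, gives $|\zeta-T_\lambda(a)|\le e^{14}$. The second bound then gives
$$|T_\lambda(b)-T_\lambda(a)|\le C|I|^{1/2}\qquad(|\lambda|\le1/9).\tag{15}$$

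The map $\lambda\mapsto(\gamma(\lambda/9),y_t(\lambda/9))$ is a real disc in $U_j$. By the induction hypothesis, $G_j(\gamma(\lambda),y_t(\lambda))$ extends to a holomorphic function $G_{I,t}$ on $|\lambda|<r_{j-1}$, bounded by $CH$. Its Taylor coefficients at $0$ are limits of real difference quotients, so it is measurable in $t$.

For real $\lambda$, the intervals $T_\lambda(I)$ tile $[0,1]$ up to a finite set. Hence
$$G_{j-1}(\gamma(\lambda))=\sum_{I=[a,b]}\big(T_\lambda(b)-T_\lambda(a)\big)\int_0^1G_{I,t}(\lambda)\,dt.$$
By (15), the right-hand side converges uniformly on $|\lambda|<r_{j-1}$ to a holomorphic function bounded by $CH$. This proves the claim.

*(iv) One variable.* Let $x'$ be a node built from the first $j-1$ variables. By construction $x'\in U_{j-1}\cap\,]0,1[^{j-1}$, so $S_j(x',\cdot)$ has at most $C$ roots. At most $C$ intervals are rejected in each generation. Thus at most $Cn$ intervals are accepted, and the discarded ones have total length at most $C2^{-n}$.

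Let $I$ be an accepted interval with midpoint $y_I$. The map $\lambda\mapsto(x',y_I+9^d|I|\lambda)$ is a real disc in $U_j$, and $9^dr_j\ge3$. By (iii), $G_j(x',\cdot)$ extends holomorphically to the disc of radius $3|I|$ about $y_I$, with bound $CH$. Its Taylor polynomial of degree $2p-1$ approximates it on $I$ within $CH6^{-2p}$. The one-dimensional rule therefore integrates $G_j(x',\cdot)$ with error at most $C(36^{-p}H+2^{-n}\|F\|_\infty)$.

*(v) Conclusion.* Let $\mathcal Q_j$ be the rule built on the first $j$ variables. It has at most $C(np)^j$ nodes and positive weights of sum at most one. Thus $|\mathcal Q_j(G_j)-\mathcal Q_{j-1}(G_{j-1})|$ obeys the bound of (iv). Summing over $j$ proves the lemma. ∎

### A.7. Proof of Proposition 5

*(i) The polynomial $P$.* By the rescaling of Sect. 3.1, we may assume that $\rho(t)=\frac12(t+\sqrt{1+t^2})$. Number the hidden neurons layer by layer, and set $y_i=\sqrt{1+z_i^2}$ and $Y=\prod_iy_i$. Each $z_i$ is affine in $x$ and $y_1,\dots,y_{i-1}$.

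Since $\partial y_i=z_i\,\partial z_i/y_i$, we can write $\partial^\beta u=V_\beta(x,y)/Y^a$ for all $|\beta|\le s$. The integer $a$ and the degrees of the real polynomials $V_\beta$ are bounded in terms of $s$ and the architecture. Define
$$R(x,y)=Y^2\prod_{|\beta|\le s}\big(V_\beta^2+B^2Y^{2a}\big),\qquad P_*(x)=\prod_yR(x,y),$$
where the last product runs over all choices of square roots in the triangular system $y_i^2=1+z_i^2$.

The product over the two signs of the last root is even in that root, whose square can then be replaced by $1+z_i^2$. Repeating this shows that $P_*$ is a real polynomial in $x$ of bounded degree. For real $x$, all solutions are real and satisfy $|y_i|\ge1$, so $P_*(x)>0$. Let $P$ be the product of $P_*$ and the affine equations of the facets of $\Omega$.

*(ii) Bounds on real discs.* Let $g\in\mathbb P_n$, let $F=\mathbf 1_\Omega\,g\Phi$, and let $\gamma$ be a real disc in $U_d$. The curve $\gamma(]-1,1[)$ does not meet $\partial\Omega$. If it lies outside $\Omega$, then $F\circ\gamma=0$. Suppose that it lies inside.

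At every point of the disc, $R\ne0$ for every solution of the triangular system. Inductively, $1+z_i^2$ has no zero along $\gamma$, so $y_i$ extends holomorphically to the whole disc. Hence $v=B^{-1}\partial^\beta u\circ\gamma$ extends holomorphically, omits $\pm\mathrm i$, and satisfies $|v(0)|\le1$. Applying (14) to $(v+\mathrm i)/(2\mathrm i)$ gives $|v|\le2e^{14}+1$ on $|\lambda|\le1/3$.

The coordinates of $\gamma$ omit $0$ and $1$, so they are bounded by $e^{14}$ there. As $\Omega$ contains a cube, Bernstein's growth inequality in each variable gives $|g\circ\gamma|\le C_\Omega^n\sup_\Omega|g|$. Lemma 2 thus applies with $H=CC_\Omega^nB^\nu\sup_\Omega|g|$.

*(iii) Conclusion.* Choose an integer $C_0$ with $36^{C_0}\ge2C_\Omega$. The rule has at most $Cn^{2d}$ nodes and integrates $g\Phi$ with error at most $C2^{-n}B^\nu\sup_\Omega|g|$. Take for $g$ a best approximation of $f$ on $\Omega$, so that $\sup_\Omega|g|\le2\|f\|_\infty$. The remainder $(f-g)\Phi$ contributes at most $2B^\nu\sup_\Omega|f-g|$. ∎

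## Appendix B. Algorithms

The meshes of Sect. 4 are produced by the mesh extraction algorithm of [1], with the knots of Sect. 3.3 or Sect. 4.4. The rule $\mathcal Q^P_{n,p}$ is built as follows.

1. Compute $S_d,\dots,S_1$ from (3). Start from the empty node, with weight one.
2. For $j=1,\dots,d$, treat each current node $x'\in\mathbb R^{j-1}$, of weight $w$, as follows.
   - Start from $I=[0,1]$. Accept $I$ if its midpoint is at distance greater than $9^d|I|$ from every complex root of $S_j(x',\cdot)$.
   - Otherwise reject $I$. If $|I|>2^{-n}$, bisect it and examine both halves. If not, discard it.
   - Replace $(x',w)$ by the nodes $(x',y)$ with weights $ww_y$, where $(y,w_y)$ runs over the $p$-point Gauss–Legendre rules of the accepted intervals.
3. Return the nodes and weights.

## References

1. A. Magueresse and S. Badia. Adaptive quadratures for nonlinear approximation of low-dimensional PDEs using smooth neural networks. arXiv:2303.11617.
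2. M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378 (2019).
3. W. E and B. Yu. The Deep Ritz method. *Commun. Math. Stat.* 6 (2018).
4. J. A. Rivera, J. M. Taylor, Á. J. Omella and D. Pardo. On quadrature rules for solving partial differential equations using neural networks. *Comput. Methods Appl. Mech. Engrg.* 393 (2022).
5. S. Badia and K. Nori. Adaptive anisotropic composite quadratures for residual minimisation in neural PDE approximations. arXiv:2605.00308.
6. J. Gründler, M. Maibaum and P. Petersen. Certified and accurate computation of function space norms of deep neural networks. arXiv:2603.06431.
7. S. Baharlouei, I. Brevis, R. Menezes, D. Pardo and K. G. van der Zee. Exact integration of ReLU-type neural networks for solving PDEs. arXiv:2611.34085.
8. M. Feischl, B. Gräßle and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.
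9. M. Feischl, B. Gräßle and F. Zehetgruber. Fast quadrature of neural networks via #SAT. arXiv:2611.40815.
10. J. R. Rice. On the degree of convergence of nonlinear spline approximation. In *Approximations with Special Emphasis on Spline Functions*, Academic Press, 1969.
11. C. Schwab. Variable order composite quadrature of singular and nearly singular integrals. *Computing* 53 (1994).
12. R. I. Saye. High-order quadrature on multi-component domains implicitly defined by multivariate polynomials. arXiv:2105.08857.
13. J. Kaye, S. Beck, A. Barnett, L. Van Muñoz and O. Parcollet. Automatic, high-order, and adaptive algorithms for Brillouin zone integration. arXiv:2211.12959.
14. G. Binyamini and D. Novikov. Complex cellular structures. *Ann. of Math.* 190 (2019).
15. S. Basu. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.* 100 (2010).
16. A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5 (1999).
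17. L. V. Ahlfors. An extension of Schwarz's lemma. *Trans. Amer. Math. Soc.* 43 (1938).
18. L. Bers and H. L. Royden. Holomorphic families of injections. *Acta Math.* 157 (1986).
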